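\documentclass[twocolumn,amsmath,amssymb,pre,nofootinbib]{revtex4}

\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\UFZ}{\mathit{UFZ}}
\newcommand{\RTZ}{\mathit{RTZ}}
\newcounter{result}
\newenvironment{result}[1]
{\begin{quote}\refstepcounter{result}\noindent\textbf{Result \arabic{result}: #1}\par}
{\end{quote}}
\newcounter{assumption}
\newenvironment{assumption}[1]
{\begin{quote}\refstepcounter{assumption}\noindent\textbf{Assumption \arabic{assumption}: #1}\par}
{\end{quote}}

\begin{document}

\title{Landauer's principle, two bits at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maroney [Phys. Rev. E \textbf{79}, 031105 (2009)] showed that any logical operation, on a given input distribution, can be made thermodynamically reversible by a process with access to the whole logical state. We ask whether this remains true when only two classical bits can be acted upon at once, and all auxiliary bits must be returned to zero. In the same quasistatic limit, with logical states of equal energy and entropy, we show that it does. Three auxiliary bits suffice for any operation, and seven two-bit gates perform the Toffoli gate with no net heat on any run. To compute a non-affine permutation with certainty and without heat, both logically irreversible and indeterministic two-bit gates are needed. Without the former it cannot be computed. Without the latter it generates at least $kT\ln(4/3)$ on uniform inputs, even if random bits may be drawn from the heat bath, and for almost all permutations of $n$ bits the least heat is $kT(n\ln 2-O(\ln n))$. For the Toffoli gate on uniform inputs we find the exact optimum over all circuits: $kT\ln 2$ with deterministic gates, $kT\ln(4/3)$ when random bits are added, and zero with indeterministic two-bit gates.
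\end{abstract}

\maketitle

\section{Introduction}

Maroney's generalisation \cite{Mar09} of Landauer's principle \cite{Lan61} gives the least heat generated by an arbitrary logical operation, deterministic or not, together with a process that reaches this limit. That process manipulates the entire logical state at once. The same paper shows that a \emph{partial} operation, confined to a subsystem, incurs a further cost whenever it loses correlations with the remainder.

A circuit consists entirely of partial operations. How small can they be made before the limit is lost?

For logically reversible computation, gates on three bits are enough \cite{Ben73,Tof80}. Two bits appear to be too few. Every permutation of two bits is affine, that is, built from addition modulo $2$, so a circuit of such gates never forms the product of two bits. An irreversible gate can form the product, but it seems bound to destroy a correlation in doing so. This cost has recently been contrasted with the heat-free construction of the Toffoli gate from two-qubit quantum gates \cite{Poe26}.

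We will show that the cost is unavoidable for deterministic gates, and that the indeterministic operations of \cite{Mar09} remove it completely.

\medskip
\noindent\textbf{Landauer's principle for two-bit gates}
\begin{quote}
Let all logical states have equal energy and entropy, let each gate act on at most two bits, and let all auxiliary bits start and end at zero.

For any logical operation and input distribution, some finite circuit reaches Maroney's limit when run quasistatically.

A circuit which computes a non-affine permutation with certainty must contain a logically irreversible two-bit gate. Unless it also contains an indeterministic two-bit gate, its mean heat on uniform inputs satisfies
\begin{equation}
\mean{Q}\geq kT\ln\frac{4}{3},
\end{equation}
whatever its size. This value is attained for the Toffoli gate.
\end{quote}

Logical irreversibility is known to be compatible with thermodynamic reversibility. For universal computation with two-bit gates it becomes a requirement.

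We first define the circuits and record a property of affine maps. We then construct the Toffoli gate, and from it a generic operation, before deriving a lower bound valid for every circuit. Applying that bound to restricted models of computing gives the exact costs in Table~\ref{tb:main}. Finally we consider thermodynamic cycles and imperfect operations, and compare the results with earlier work.

\begin{table}[htb]
\centering
\begin{tabular}{l||c}
Gates allowed & Least mean heat \\ \hline\hline
Logically reversible & no circuit exists \\
Deterministic & $kT\ln 2$ \\
Deterministic, and any one-bit gate & $kT\ln(4/3)$ \\
All & $0$
\end{tabular}
\caption{The Toffoli gate on uniform inputs, optimised over all circuits of gates on at most two bits.\label{tb:main}}
\end{table}

\section{Logical Operations and Circuits}

\subsection{Logical operations}

Following \cite{Mar09}, a logical operation consists of a finite set of admitted inputs $\alpha$ and transition probabilities $P(\beta|\alpha)$. It is \emph{deterministic} if each input has only one possible output. It is \emph{logically reversible} if each output has at most one possible input.

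A \emph{gate} is a logical operation which overwrites one or two bits of a register and leaves the others alone. It need not admit every configuration of its bits. An indeterministic one-bit gate will be called a \emph{coin}.

Sums of bits are taken modulo $2$. The gate $z\leftarrow z+b$ is CNOT, and the Toffoli gate is the three-bit permutation
\begin{equation}
(a,b,c)\rightarrow(a,b,c+ab).
\end{equation}

\subsection{Circuits}

A \emph{circuit} is a fixed, finite sequence of gates with the following properties.
\begin{enumerate}
\item The register has $n$ data bits and any finite number of auxiliary bits. A gate may act on any pair of them.
\item The data bits initially hold the input $x$ and finally hold the output $y$. Inputs and outputs of unequal length are padded with zeros.
\item The auxiliary bits start at zero, and end at zero with certainty.
\item For every admitted $x$, each gate receives only inputs that it admits.
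\end{enumerate}
The third condition stops a circuit from postponing its costs by leaving records behind.

A \emph{run} is a sequence of register states $s_0,\ldots,s_L$ which has positive probability for some admitted $x$. We write $\alpha_t$ and $\beta_t$ for the input and output of gate $t$. The input distribution $p(x)$ is positive on all admitted inputs, and $p'(y)$ denotes the output distribution. A circuit \emph{computes} $f$ if it admits every $x\in\{0,1\}^n$ and every run has $y=f(x)$.

In proving lower bounds we restrict each gate to the inputs that actually reach it. This preserves determinism and logical reversibility. The bounds therefore also cover gates which have these properties only on the inputs that occur, such as the conditionally reversible gates of \cite{Fra17}.

\subsection{Affine maps}\label{ss:affine}

A map between vector spaces over $\F$ is \emph{affine} if it is a linear map plus a constant. We need the following fact.

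\begin{quote}
\textbf{Lemma.} Let $K(v|u)$ be transition probabilities from a set $E\subseteq\F^d$ to $\F^d$, with $d\leq 2$.

(a) If $|E|\leq 3$, or if $K$ is a permutation, there is a random affine map $A$ of $\F^d$ with $\Pr[A(u)=v]=K(v|u)$ for all $u\in E$ and all $v$.

(b) In every case there is one with $\Pr[A(u)=v]\geq\frac34K(v|u)$ for all $u\in E$ and all $v$.
\end{quote}

Any set of at most three points of $\F^d$ is affinely independent, so any assignment of values to it extends to an affine map. Drawing the value at each $u$ from $K(\cdot|u)$ proves the first case of (a). A map of $\F^2$ is affine exactly when its four values sum to zero, and this holds for a permutation. For (b), when $|E|=4$, omit one point uniformly at random and apply (a) to the other three. This proves the lemma.

The map $A$ need not be invertible. We extend it to the whole register by leaving the other bits unchanged, which keeps it affine.

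\section{Thermodynamics of Circuits}

\subsection{Statistical mechanical assumptions}\label{ss:assume}

We measure heat in units of $kT$, and Shannon entropy $H$ in natural units.

\begin{enumerate}
\item All logical states have the same mean energy and entropy, and the temperature $T$ of the heat bath. Bits interact only while a gate acts upon them. Mean work and mean heat are then equal.
\item Each gate is a Hamiltonian process involving only its own bits and a bath. The bath starts in a canonical state, uncorrelated with the register. Interaction energies are negligible before and after the gate.
\end{enumerate}

Under these assumptions, Section III of \cite{Mar09} provides the two physical results that we use. First, every implementation of gate $t$ has mean heat
\begin{equation}\label{eq:glp}
\mean{Q_t}\geq H(\alpha_t)-H(\beta_t).
\end{equation}
Second, for any positive weights $w_\alpha$ on the admitted inputs, there is an implementation whose heat for the transition $\alpha\rightarrow\beta$ is, in the quasistatic limit,
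\begin{equation}\label{eq:box}
Q_{\alpha\beta}=\ln\frac{w'_\beta}{w_\alpha},\qquad
w'_\beta=\sum_\alpha P(\beta|\alpha)w_\alpha .
\end{equation}

Our lower bounds use only Equation~\ref{eq:glp}, so they hold however the gates are built. Our constructions use Equation~\ref{eq:box}. The \emph{heat of a run} is the sum of these transition heats, each of which is already an average over microstates.

For a circuit with input $X$ and output $Y$, Maroney's limit is $H(X)-H(Y)$. We call
\begin{equation}
\sigma=\mean{Q}-H(X)+H(Y)
\end{equation}
the \emph{excess heat}. For a permutation, $\sigma=\mean{Q}$.

\subsection{Controlled operations}\label{ss:controlled}

Let $C$ be a condition fixing the value of one bit other than $z$. For $0<q<1$ put $\pi_q(1)=q$ and $\pi_q(0)=1-q$. We use controlled versions of the Unset From Zero and Reset To Zero operations of \cite{Mar09}.

\begin{enumerate}
\item $\UFZ_q(z|C)$ admits the three states in which $C$ fails or $z=0$. If $C$ holds, it draws a new value of $z$ from $\pi_q$, with heat $\ln\pi_q(z)$. It is indeterministic and logically reversible.
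\item $\RTZ_q(z|C)$ admits all four states. If $C$ holds, it sets $z$ to zero. We give the two merging states the weights $\pi_q(z)$, so the heat is $-\ln\pi_q(z)$, evaluated on the old value. It is deterministic and logically irreversible.
\end{enumerate}

When $C$ fails, these gates do nothing and generate no heat. NOT and CNOT never generate heat. We omit $q$ when it equals $\frac12$, and omit $C$ for the unconditional one-bit gates.

\subsection{The Toffoli gate}\label{ss:toffoli}

Take three bits $a,b,z$, with $z=0$ whenever $a=0$. Apply in order
\begin{equation}\label{eq:and}
\UFZ(z|a=0),\quad z\leftarrow z+b,\quad \RTZ(z|a=0).
\end{equation}
Table~\ref{tb:and} follows the value of $z$. The sequence replaces $z$ by $z+ab$, with no net heat.

\begin{table}[htb]
\centering
\begin{tabular}{c||c|c|c|c||c}
$a$ & start & $\UFZ$ & CNOT & $\RTZ$ & heat \\ \hline\hline
$0$ & $0$ & $r$ & $r+b$ & $0$ & $-\ln2+\ln2$ \\
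$1$ & $z$ & $z$ & $z+b$ & $z+b$ & $0$
\end{tabular}
\caption{Forming a product. Here $r$ is a fair random bit.\label{tb:and}}
\end{table}

Picture $z$ as an atom in one half of a box. When $a=0$, the atom is first allowed to expand over both halves. The bit $b$ then decides whether the halves are exchanged, which leaves no statistical trace on an expanded gas. The final compression therefore destroys no correlation with $b$, and costs only the work gained in the expansion.

Now start with $z=0$ and apply (\ref{eq:and}), giving $z=ab$. Apply $c\leftarrow c+z$. It is still true that $z=0$ whenever $a=0$, so we may apply (\ref{eq:and}) again, which returns $z$ to zero.

\begin{result}{Toffoli gate}\label{r:toffoli}
Seven two-bit gates and one auxiliary bit compute the Toffoli gate with zero heat on every run.
\end{result}

Any circuit of $N$ NOT, CNOT and Toffoli gates thus becomes a heat-free circuit of at most $7N$ gates on one or two bits, with one further auxiliary bit. No knowledge of the input distribution is needed.

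\subsection{Generic logical operation}\label{ss:generic}

Let $P(y|x)$ be any logical operation on $n\geq1$ bits. Choose positive weights $w_x$, and put $w'_y=\sum_xP(y|x)w_x$ and $M=2^n$. We will carry out the insertions and removals of partitions in Maroney's process one at a time.

We use three auxiliary bits $u,v,z$, reserving $z$ for Result~\ref{r:toffoli}. Every even permutation of the configurations of three or more bits is a product of NOT, CNOT and Toffoli gates on those bits \cite{SPMH03}. Every even permutation of the $4M$ configurations of $(u,v,\text{data})$ is therefore available without heat.

Introduce a \emph{cell} $I_x$ for each admitted input, a cell $O_y$ for each possible output, and one spare cell $S$. The cells are assigned to distinct configurations, and between the moves below the register always occupies one of them. There are at most $2M+1$ cells, so at least two configurations are unassigned. Any reassignment of the cells therefore extends to an even permutation, and costs nothing.

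Each cell $J$ carries a weight $\mu(J)$, and a cell of weight zero is never occupied. Given two cells $J,J'$, we can place $J$ at $(1,0,0^n)$ and $J'$ at $(1,1,0^n)$. The others, at most $2M-1$ in number, fit into the $2M$ configurations with $u=0$. This allows two moves.
\begin{description}
\item[Split.] If $\mu(J')=0$, the gate $\UFZ_q(v|u=1)$ sends $J$ to $J'$ with probability $q$. We transfer the fraction $q$ of the weight of $J$ to $J'$.
\item[Join.] If both weights are positive, the gate $\RTZ_q(v|u=1)$, with $q=\mu(J')/[\mu(J)+\mu(J')]$, sends $J'$ to $J$. We transfer all the weight of $J'$ to $J$.
\end{description}
Moving the whole of a cell into an empty one needs only an exchange of their names. The circuit is as follows.
\begin{enumerate}
\item Initially $I_x$ is at $(0,0,x)$ with weight $w_x$. All other cells have weight zero.
\item Take in turn each pair $(x,y)$ with $P(y|x)>0$. Split the weight $w_xP(y|x)$ from $I_x$ into $S$, then join $S$ to $O_y$. Use an exchange of names in place of the split if this exhausts $I_x$, and in place of the join if $O_y$ is empty.
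\item Reassign each $O_y$ to $(0,0,y)$.
\end{enumerate}

\subsection{Thermodynamic costs}

Each split divides probability in the same proportion as weight, so an input $x$ ends in $O_y$ with probability $P(y|x)$.

By Section~\ref{ss:controlled}, the heat of each move is $\ln(\mu_{\rm after}/\mu_{\rm before})$, where these are the weights of the cells occupied after and before it. Along a run the sum telescopes.

\begin{result}{Generic operation}\label{r:generic}
For every logical operation $P(y|x)$ and all positive weights $w_x$, there is a circuit with three auxiliary bits which implements $P$, and in which every run from $x$ to $y$ has heat $\ln(w'_y/w_x)$. Choosing $w_x=p(x)$ gives $\sigma=0$.
\end{result}

The circuit reproduces Equation~\ref{eq:box} for the whole register, transition by transition. Its size may be exponential in $n$.

\subsection{A bound for all circuits}\label{ss:bound}

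These constructions rely on indeterministic two-bit gates. To find what is lost without them, take any circuit containing at most $m$ such gates, with any number of coins and deterministic gates. We compare it with a process that runs backwards using only affine maps.

Let $P_t$ be the transition probabilities of gate $t$, and $p_t,p'_t$ the distributions of its input and output. On the set $E_t$ of outputs that occur, define the reverse operation
\begin{equation}\label{eq:reverse}
\Pi_t(\alpha|\beta)=\frac{P_t(\beta|\alpha)\,p_t(\alpha)}{p'_t(\beta)} .
\end{equation}
A one-bit gate has $|E_t|\leq2$. A deterministic two-bit gate either has $|E_t|\leq3$ or is a permutation, in which case so is $\Pi_t$. For all these gates, part (a) of the lemma represents $\Pi_t$ exactly by a random affine map $A_t$. For the remaining gates we take $A_t$ from part (b).

Draw $y$ from $p'$ and draw all the $A_t$, independently. Set
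\begin{equation}\label{eq:back}
s_L=(y,0),\qquad s_{t-1}=A_t(s_t).
\end{equation}
Let $B$ be the distribution of this sequence, which need not be a run. Let $F$ be the distribution of the actual runs. For every run $s$,
\begin{eqnarray}
F(s)&=&p(x)\prod_tP_t(\beta_t|\alpha_t),\nonumber\\
B(s)&\geq&\left(\tfrac34\right)^m p'(y)\prod_t\Pi_t(\alpha_t|\beta_t).
\end{eqnarray}
By Equation~\ref{eq:reverse},
\begin{equation}
\ln\frac{F(s)}{B(s)}\leq m\ln\frac43+\ln\frac{p(x)}{p'(y)}
+\sum_t\ln\frac{p'_t(\beta_t)}{p_t(\alpha_t)} .
\end{equation}
Average over $F$. The left side becomes the relative entropy $D(F\|B)$. The second term on the right becomes $H(Y)-H(X)$, and by Equation~\ref{eq:glp} the last becomes at most $\mean{Q}$. Hence
\begin{equation}\label{eq:kl}
\sigma\geq D(F\|B)-m\ln\tfrac43 .
\end{equation}
If $\Omega$ is the set of runs, Jensen's inequality gives $D(F\|B)\geq-\ln B(\Omega)$, so
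\begin{equation}\label{eq:omega}
\sigma\geq-\ln B(\Omega)-m\ln\tfrac43 .
\end{equation}

Now suppose the circuit computes a permutation $f$ on uniform inputs. Define
\begin{equation}
\theta(f)=\max_{A\ \text{affine}}2^{-n}\left|\{y:A(y)=f^{-1}(y)\}\right| .
\end{equation}
Once the $A_t$ are fixed, the data bits of $s_0$ are an affine function of $y$. On a run they must equal $f^{-1}(y)$. As $y$ is uniform and independent of the $A_t$, we have $B(\Omega)\leq\theta(f)$.

\begin{result}{Lower bound}\label{r:bound}
If a circuit with at most $m$ indeterministic two-bit gates computes the permutation $f$, then on uniform inputs
\begin{equation}
\mean{Q}\geq-\ln\theta(f)-m\ln\tfrac43 .
\end{equation}
\end{result}

\section{Models of computing}

We now restrict the kinds of gate that may be used. The number of auxiliary bits and the total number of gates remain unrestricted.

\subsection{Logically Reversible Computing}

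\begin{assumption}{Reversible gates}\label{as:rev}
Every two-bit gate is logically reversible. It may be indeterministic, and one-bit gates are arbitrary.
\end{assumption}

If a logically reversible two-bit gate admits four inputs, their sets of possible outputs are disjoint and non-empty, so it is a permutation. Part (a) of the lemma therefore applies to every gate, this time in the forward direction.

For each gate fix one affine map of positive probability. Together these maps produce a run from every input. If the circuit computes $f$, their composition sends $(x,0)$ to $(f(x),0)$.

\begin{result}{Irreversibility is necessary}\label{r:rev}
Under Assumption~\ref{as:rev}, a circuit can compute only affine functions.
\end{result}

\subsection{Computing with Coins}\label{ss:coins}

In the theory of algorithms, randomness is usually supplied by separate random bits, which deterministic gates then process.

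\begin{assumption}{Coins}\label{as:coins}
Every two-bit gate is deterministic. One-bit gates are arbitrary.
\end{assumption}

This is the case $m=0$. The coins may draw heat from the bath, and the circuit is given full credit for this.

\subsubsection{The gap}

Suppose such a circuit computes a permutation $f$. Fix values of positive probability for the maps $A_t$ in Equation~\ref{eq:back}. As each $A_t$ represents $\Pi_t$ exactly, $A_t(\beta)\rightarrow\beta$ is a possible transition of gate $t$ for every $\beta\in E_t$. The sequence generated from $y$ is therefore a run if, and only if,
\begin{enumerate}
\item $\beta_t\in E_t$ for every $t$, and
\item every auxiliary bit of $s_0$ is zero.
\end{enumerate}

Each of these requirements concerns the value of an affine function of $y$ with at most two output bits. Any value which such a function takes at all, it takes on at least a quarter of the strings $y$. So either every $y$ gives a run, or at least a quarter of them do not.

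In the first case the data bits of $s_0$ equal $f^{-1}(y)$ for every $y$, so that $f^{-1}$, and hence $f$, is affine. For non-affine $f$ the second case must hold for every choice of the $A_t$. Equation~\ref{eq:omega} then gives
\begin{equation}\label{eq:gap}
\mean{Q}\geq-\ln\left(1-2^{n-2}\min_xp(x)\right)>0 .
\end{equation}

\begin{result}{Indeterminism is necessary}\label{r:gap}
Under Assumption~\ref{as:coins}, a circuit which computes a non-affine permutation has positive mean heat on every input distribution of full support. On uniform inputs, $\mean{Q}\geq\ln\frac43$.
\end{result}

This applies even to a permutation which moves only two of the $2^n$ strings, for $n\geq3$.

\subsubsection{Reaching the bound}

If $z=0$ on \emph{every} run, then $\UFZ_q(z|C)$ can be replaced by the coin $\UFZ_q(z)$ followed by $\RTZ_q(z|\text{not }C)$. The effect and the heat are the same. So coins are enough to form a product without heat. The cost arises in removing the product afterwards.

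The following circuit computes the Toffoli gate, with auxiliary bits $z,u,v$.
\begin{enumerate}
\item Apply the sequence (\ref{eq:and}), making the replacement just described, and then $c\leftarrow c+z$. The data are now correct and $z=ab$. The heat is zero.
\item Apply $\UFZ_{1/3}(u|a=1)$ and $\UFZ_{1/3}(v|a=0)$, again making the replacement. Now $u=ar$ and $v=(1+a)r$, where $r=1$ with probability $\frac13$. The heat is $\ln\frac23$ if $r=0$, and $\ln\frac13$ if $r=1$.
\item Apply $z\leftarrow z+u$ and $v\leftarrow v+u$. Now $z=a(b+r)$ and $v=r$.
\item Apply $\RTZ(u|v=1)$. Now $u=0$. The heat is $\ln2$ if $r=1$, and zero otherwise.
\item Apply $v\leftarrow v+b$ and $v\leftarrow v+z$. Now $v=(1+a)(b+r)$.
\item Apply $\RTZ(z|a=1)$ and $\RTZ(v|a=0)$. Now $z=v=0$. Exactly one of the two conditions holds, so the heat is $\ln2$.
\end{enumerate}
The total is $\ln\frac23+\ln2$ if $r=0$, and $\ln\frac13+2\ln2$ if $r=1$. Both equal $\ln\frac43$, so the constant in Result~\ref{r:gap} is attained on every run.

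\subsubsection{Typical permutations}

Most permutations cost far more. For a uniformly random $f$, a given affine map agrees with $f^{-1}$ on a given set of $K$ points with probability at most $(2^n-K)!/(2^n)!$. There are $2^{n(n+1)}$ affine maps and $\binom{2^n}{K}$ such sets, so
\begin{equation}
\Pr\left[\theta(f)\geq K2^{-n}\right]\leq\frac{2^{n(n+1)}}{K!} .
\end{equation}
For $K=n^2$, with $n\geq4$, this tends to zero as $n$ grows. For all the other permutations, Result~\ref{r:bound} gives $\mean{Q}\geq n\ln2-2\ln n$.

For a matching circuit we use indicator bits. At level $j$ there is one bit $e_\tau$ for each $\tau\in\{0,1\}^j$, equal to $1$ exactly when $x$ begins with $\tau$.
\begin{enumerate}
\item Create level $0$ by applying NOT to an auxiliary bit.
\item Pass from level $j$ to level $j+1$ until level $n$ is reached. For each $\tau$, form $e_{\tau1}=e_\tau x_{j+1}$ in a fresh bit, using a coin as above. Add it to $e_\tau$, which becomes $e_{\tau0}$. There is no heat.
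\item For each $\tau\in\{0,1\}^n$, add $e_\tau$ to the data bits in which $\tau$ and $f(\tau)$ differ. The data now hold $f(x)$.
\item Return through the levels. For each $\tau$, add $e_{\tau1}$ to $e_{\tau0}$, which becomes $e_\tau$, and apply $\RTZ(e_{\tau1}|e_\tau=1)$. Exactly one condition holds at each level, with heat $\ln2$.
\item Apply NOT to the one remaining indicator.
\end{enumerate}

\begin{result}{Typical permutations}\label{r:typical}
Under Assumption~\ref{as:coins}, every permutation of $n$ bits can be computed with heat $n\ln2$ on every run. For all but a fraction of them tending to zero with $n$, every circuit has $\mean{Q}\geq n\ln2-2\ln n$ on uniform inputs.
\end{result}

To leading order, a typical logically reversible computation then costs as much as erasing its entire input. By Result~\ref{r:generic}, indeterministic two-bit gates reduce this cost to zero.

\subsection{Limited Indeterminism}

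Let $f$ consist of $\ell$ Toffoli gates on disjoint triples $(a_i,b_i,c_i)$. This permutation is its own inverse. Agreement with an affine map requires $a_ib_i=\lambda_i$ for every $i$, where the $\lambda_i$ are affine functions of all $3\ell$ bits. The fraction of strings which satisfy these equations is
\begin{equation}
2^{-\ell}\sum_{J\subseteq\{1,\ldots,\ell\}}
\mean{(-1)^{\sum_{i\in J}(a_ib_i+\lambda_i)}},
\end{equation}
with averages taken over uniform strings.

Each average factorises. A pair $(a_i,b_i)$ with $i\in J$ contributes a factor of modulus $\frac12$, since $a_ib_i$ plus an affine function of the pair equals $1$ at one or three of its four values. The other factors have modulus at most one. Therefore
\begin{equation}\label{eq:theta}
\theta(f)\leq2^{-\ell}\sum_J2^{-|J|}=\left(\tfrac34\right)^\ell ,
\end{equation}
and Result~\ref{r:bound} gives $\mean{Q}\geq(\ell-m)\ln\frac43$.

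Conversely, the first of the two $\UFZ$ gates in Result~\ref{r:toffoli} acts on a bit which is zero on every run, so it can be replaced using a coin. A heat-free Toffoli gate thus needs only one indeterministic two-bit gate. Use this circuit on $m$ of the triples, and the six steps of Section~\ref{ss:coins} on the rest.

\begin{result}{The value of indeterminism}\label{r:trade}
Let $0\leq m\leq\ell$. Among circuits with at most $m$ indeterministic two-bit gates, the least mean heat for computing $\ell$ disjoint Toffoli gates on uniform inputs is exactly
\begin{equation}
(\ell-m)\ln\tfrac43 .
\end{equation}
\end{result}

In particular, nothing is saved by processing the triples jointly.

\subsection{Deterministic Computing}\label{ss:det}

\begin{assumption}{Deterministic gates}\label{as:det}
Every gate is deterministic.
\end{assumption}

With one auxiliary bit, the Toffoli gate is computed by
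\begin{eqnarray}\label{eq:det}
&z\leftarrow z+b,\quad \RTZ(z|a=0),&\nonumber\\
&c\leftarrow c+z,\quad \RTZ(z|a=1).&
\end{eqnarray}
The heat is $\ln2$ on every run. Appendix~\ref{ap:det} shows that no circuit does better.

\begin{result}{Deterministic Toffoli gate}\label{r:det}
Under Assumption~\ref{as:det}, the least mean heat for computing the Toffoli gate on uniform inputs is exactly $\ln2$.
\end{result}

\section{Thermodynamic reversibility}

\subsection{Thermodynamic cycles}

In \cite{Mar09} a process counts as thermodynamically reversible when it can form part of a cycle which starts and ends in a definite logical state and generates no mean heat. This test does not depend on a choice of thermodynamic entropy.

The whole cycle can be built from two-bit gates. Apply Result~\ref{r:generic} three times: to prepare $p(x)$ from $0^n$, to perform $P(y|x)$, and to reset $y$ to $0^n$. Every run has heat
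\begin{equation}
\ln p(x)+\ln\frac{p'(y)}{p(x)}-\ln p'(y)=0 .
\end{equation}

Suppose instead that a cycle includes a circuit obeying Assumption~\ref{as:coins}, which computes a non-affine permutation, and that every input to it can occur. The permutation leaves the Shannon entropy of the complete logical state unchanged. The rest of the cycle therefore makes no net change to that entropy, and by Maroney's bound its mean heat is non-negative, even if it acts on all the bits at once. The heat in Equation~\ref{eq:gap} cannot be recovered.

\subsection{Imperfect operations}

The gate $\UFZ(z|a=0)$ excludes one input, but the saving does not depend on this. Replace it by a gate which admits all four inputs, and overwrites $z$ with a fair bit when $a=0$. Give the inputs $z=0$ and $z=1$ the weights $1-\delta$ and $\delta$. By Equation~\ref{eq:box}, the circuit of Result~\ref{r:toffoli} then has heat $-2\ln(1-\delta)$, which tends to zero with $\delta$.

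Nor can Result~\ref{r:bound} be evaded by accepting rare errors. Suppose that, on uniform inputs, a circuit gives $y=f(x)$ with probability $1-\epsilon$, while still clearing its auxiliary bits. Its output is then within total variation distance $\epsilon$ of uniform. The event that the data bits of $s_0$ and $s_L$ are related by $f$ has probability $1-\epsilon$ under $F$, and at most $\theta(f)+\epsilon$ under $B$.

Relative entropy cannot increase when we record only whether this event occurs. Also $\mean{Q}\geq\sigma$, because the input is uniform. Equation~\ref{eq:kl} gives
\begin{equation}
\mean{Q}\geq-(1-\epsilon)\ln[\theta(f)+\epsilon]-h(\epsilon)-m\ln\tfrac43 ,
\end{equation}
where $h$ is the binary entropy. As $\epsilon\rightarrow0$ this recovers the bounds of Results~\ref{r:bound} and~\ref{r:trade}, uniformly in the size of the circuit.

\section{Conclusions}

The cost of a partial operation was identified in \cite{Mar09}, and developed as modularity dissipation by Boyd, Mandal and Crutchfield \cite{BMC18}. Wolpert and Kolchinsky \cite{WK20} analysed such costs for a given circuit, allowing stochastic gates, and raised the problem of optimising its design. Condon \emph{et al.} \cite{CDKSW26} study deterministic circuits which clear their auxiliary bits, with tight bounds for particular families and a sorting circuit that produces no entropy. They also note that heat drawn in randomising a bit can pay for its erasure. Our lower bounds hold for all circuits of the stated gates, of any size. They show that it matters whether the randomisation occurs inside a two-bit gate.

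The closest treatment of our question is that of Poem-Kalogerakis \cite{Poe26}, who finds about $1.3\,kT\ln2$ for a four-gate classical Toffoli circuit and attributes this to the use of two-bit steps. Circuit (\ref{eq:det}) is that circuit with its final reset made conditional. Two-qubit unitary gates have long been known to suffice for three-bit reversible logic \cite{DiV95,CW95,Bar95}. Result~\ref{r:toffoli} shows that quantum coherence is not needed to remove the heat.

Several ingredients come from elsewhere. The sequence (\ref{eq:and}) uses the masking of a one-time pad, arranged much as the quantum constructions arrange a controlled rotation and its inverse. Section~\ref{ss:generic} is a sequential form of Maroney's process, and a related use of spare states appears in \cite{OKW19}. Expressing dissipation as a relative entropy between forward and backward processes is standard \cite{KPV07}. Backward histories with no forward counterpart are the absolute irreversibility of \cite{MFU14}. In \cite{Poe26}, fully dephased two-qubit gates are written as mixtures of affine permutations, which limits the success of a Toffoli circuit to $\frac34$. Distance from affine maps is also a familiar way to bound the number of AND gates in a circuit \cite{BF14}. The step taken here is to apply an affine representation to the \emph{reverse} of an irreversible circuit, where it yields a bound on heat.

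The results share the idealisations of \cite{Mar09}. The constructions are quasistatic, and the cost of the external control is not counted. Any operation on two bits is taken to be available, including CNOT, which a master equation can realise only with additional internal states \cite{WKO19}. The lower bounds do not apply to elements with more than two logical states, or to a bit coupled to several others at once. We have not determined whether fewer than three auxiliary bits suffice in Result~\ref{r:generic}, or the second-order term in Result~\ref{r:typical}.

Within this setting, two bits at a time are enough to reach the generalised Landauer limit for every logical operation. To reach it for a non-affine permutation on inputs of full support, a circuit must use both of the departures from permutation gates which \cite{Mar09} placed side by side: logical irreversibility and indeterminism.

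\appendix
\section{Deterministic circuits for the Toffoli gate}\label{ap:det}

We prove the lower bound in Result~\ref{r:det}, measuring entropy in bits. Write $h_2$ for the binary entropy in bits.

There are eight equally likely runs. By Equation~\ref{eq:glp}, a deterministic gate costs at least $H(\alpha)-H(\beta)=H(\alpha|\beta)\geq0$. Call a gate \emph{merging} if it is not injective on the inputs that occur. We need three observations.

\begin{enumerate}
\item By part (a) of the lemma, a non-merging gate and its inverse both agree with affine maps on the states that occur. So every bit is affine in $x$ before the first merging gate, and affine in $y$ after the last. As the Toffoli gate is not affine, there is at least one merging gate.

\item Every merging gate costs at least $\frac14$. Some value of $\beta$ is shared by $j\geq2$ runs which do not all have the same $\alpha$. This contributes at least $(j/8)h_2(1/j)\geq\frac14$, since $h_2(q)\geq2q$ for $q\leq\frac12$.

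\item The first merging gate costs at least $\frac12$. Its input is affine in $x$, hence uniform on two or four values, and at least two of these are merged.
\end{enumerate}

With three or more merging gates, the total is at least $\frac12+\frac14+\frac14=1$.

With exactly one, its input is affine in $x$ and its output is affine in $y$. Both entropies are whole numbers and they differ, so the cost is at least $1$.

With exactly two, it is enough to show that the second costs at least $\frac12$. Just before it, each bit is a polynomial of degree at most two in the three input bits, and so equals $1$ on an even number of runs. Its output $\beta$ takes at most three values and is affine in $y$. Therefore $\beta$ is either constant, or divides the runs into two classes of four. Some input bit $z$ of the gate is not a function of $\beta$, and the cost is at least $H(z|\beta)$.
\begin{enumerate}
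\item If $\beta$ is constant, $z$ equals $1$ on two, four or six runs. Then $H(z|\beta)\geq h_2(\frac14)>\frac12$.
\item If there are two classes and $z$ varies within both, then again $H(z|\beta)\geq h_2(\frac14)$.
\item If there are two classes and $z$ varies within only one, parity forces it to equal $1$ on exactly two runs of that class. Then $H(z|\beta)=\frac12$.
\end{enumerate}
In every case the total is at least one bit, which corresponds to a heat of $kT\ln2$.

\end{document}
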